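\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assump}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{Sample Complexity of Optimal Transport Transfer Learning When Smooth Densities May Vanish}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cao, Guo, Tang and Wang model transfer learning by composing a pretrained model with optimal transport maps on its inputs and outputs. For $\alpha$-smooth input densities in high dimension $d$, they state an error of order $m^{-(\alpha+1)/d}$ from $m$ samples. We show that this rate is unattainable under their stated hypotheses, which allow the densities to vanish, and we find the correct exponents to leading order as $d\to\infty$. If the input map is fitted without labels, as in their analysis, the minimax exponent is $(\alpha+2)/(4d)$. The lower bound holds for every admissible pretrained model, even when the source distribution is known and an oracle chooses the output map. The same exponent governs the estimation of Brenier maps between smooth densities that may vanish. If labels may be used to fit the input map, the exponent is $\max(\alpha,2)/(2d)$, under a flatness condition on the target density when $\alpha>2$. For very smooth data, labels thus double the exponent. The main example is a transport problem in which a statistically invisible parity drives a current of mass that crosses a discontinuity many times.
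\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{pretrained} model can be adapted to a new task by moving the new inputs to the distribution on which the model was trained, and then recalibrating its outputs. Optimal transport offers a canonical choice for the first step, and this choice can be computed without labels \cite{Courty}. We ask how many samples such a procedure needs, and how much it loses by ignoring the labels in the first step.

\paragraph{Transfer learning and sample complexity.}
Minimax rates for transfer are known under several models of source--target drift \cite{CaiWei,RCS}, and limits to adaptation are proved in \cite{HK}. Our starting point is the model of Cao, Guo, Tang and Wang \cite{CGTW}. There the target regression function is $g\circ f_S^*\circ\T$, where $f_S^*$ is the pretrained model, $\T$ is the optimal map from target inputs to source inputs, and $g$ is a one-dimensional optimal map. For compactly supported $\mathcal C^\alpha$ densities and $d\ge2$, their Theorem III.2 states the $L^2$ rate
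\begin{equation}\label{eq:claimed}
m^{-\frac{\alpha+1}{2\alpha+d}},
\end{equation}
with a logarithmic factor when $d=2$. The proof uses estimates of \cite{MBNW}, which need densities bounded away from zero and a regular transport map. These conditions are not among the hypotheses of \cite{CGTW}, and they fail for data that form separated clusters. Our results concern what remains true without them.

\paragraph{Statistical optimal transport.}
For regular Brenier maps, \eqref{eq:claimed} is the minimax rate up to logarithms \cite{HR,MBNW,BM}. Maps onto finitely many points are treated in \cite{PDN}. Without regularity, upper bounds come from quantitative stability \cite{DM,CPP,Mer,Ford}. For bounded densities that may vanish, the sharp stability exponent with respect to $W_1$ is $1/4$ \cite{Mer,Ford}. Combined with density estimation in $W_1$ \cite{NWB}, this leads to the fourth root of \eqref{eq:claimed}. In the other direction, Letrouit \cite{Let} obtains instability from configurations close to non-uniqueness, and Balakrishnan \cite{Bal} derives statistical lower bounds from such configurations and from jumps of the map. Their examples do not address the dependence on $\alpha$ and $d$. For smooth densities in high dimension, we know of no earlier lower bound larger than \eqref{eq:claimed}.

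\paragraph{Our work.}
We call an estimator \emph{two-stage} if its input map is fitted without labels. Writing the minimax error as $m^{-e}$ up to logarithms, and $\gamma=\max(\alpha,2)$, we prove the following for large $d$.
\begin{center}
\begin{tabular}{lccc}
\toprule
& $e$ is at least & $e$ is at most & limit of $de$\\
\midrule
Two-stage estimators (Theorem \ref{thm:A}) & $\dfrac{\alpha+2}{4(d+2\alpha)}$ & $\dfrac{\alpha+2+\frac{\alpha^2}{d+\alpha-1}}{4(d+\alpha)}$ & $\dfrac{\alpha+2}{4}$\\[10pt]
All estimators (Theorem \ref{thm:B}) & $\dfrac{\gamma}{2(d+\gamma)}$ & $\dfrac{\gamma}{2(d+\gamma-1)}$ & $\dfrac{\gamma}{2}$\\
\bottomrule
\end{tabular}
\end{center}
For \eqref{eq:claimed} the limit would be $\alpha+1$. When $\alpha>2$, the estimator in the second row needs a flatness condition, which all our hard examples satisfy. Both lower bounds on the error hold in every dimension $d\ge2$.

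The main contribution is the example behind the first row. It uses moment matching, a method going back to \cite{LNS} and applied to transport costs in \cite{NWR}. The new difficulty is to convert a small, hidden change in cost into a large change in the map. The example behind the second row embeds the boundary estimation problem of \cite{KT} in a transport problem.

\paragraph{Organization of the paper.}
Section \ref{sc2} sets up the model and collects tools. Section \ref{sc3} treats two-stage estimators, and Section \ref{sc4} treats arbitrary estimators.

\paragraph{Notations.}
We use the following conventions.
\begin{itemize}
\item $B_r$ is the closed ball of radius $r$ about $0$ in $\R^d$, and $x=(x_1,x')$ with $x'\in\R^{d-1}$.
\item Measures are identified with their densities. H\"older norms are taken over all of $\R^d$.
\item Constants $c,C>0$ may depend on $d$, $\alpha$, $f_S^*$ and, in upper bounds, the parameter $L$ below. The sample size $m$ is always sufficiently large.
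\item $a\lessapprox b$ means $a\le C(\log m)^C\,b$.
\end{itemize}

\section{Problem Setting and Preliminary Analysis}\label{sc2}

Fix $d\ge2$, $\alpha>0$, and a known pretrained model $f_S^*\in\mathcal C^1(\R^d)$ whose gradient does not vanish on $B_1$. Let $\mu$ and $\nu$ be the laws of the target input $X_T$ and the source input $X_S$. Let $\T$ be the Brenier map from $\mu$ to $\nu$. It is the almost everywhere unique gradient of a convex function that pushes $\mu$ to $\nu$, and it minimizes the quadratic cost among all couplings \cite{Vil}.

\begin{assump}\label{as:model}
For a given $L$, the following hold.
\begin{enumerate}
\item The densities $\mu$ and $\nu$ vanish outside $B_1$ and have $\mathcal C^\alpha$ norm at most $L$.
\item $Y_T=f_T^*(X_T)+\xi$ with independent noise $\xi\sim N(0,1)$, and $f_T^*=g\circ f_S^*\circ\T$ for a nondecreasing $L$-Lipschitz function $g:f_S^*(B_1)\to[-L,L]$.
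\end{enumerate}
\end{assump}

Nondecreasing maps are optimal in one dimension, so these tasks satisfy the hypotheses of \cite[Theorem III.2]{CGTW}. Denote their class by $\PP_\alpha$. For $\alpha\le2$ put $\PP_\alpha^\circ=\PP_\alpha$. For $\alpha>2$, let $\PP_\alpha^\circ$ be the subclass in which $\mu^{1/\alpha}$ is $L$-Lipschitz. This is a first-order version of the flatness condition of \cite{RSH}. Throughout, $L$ exceeds a constant $L_0(d,\alpha,f_S^*)$.

We observe $m$ independent copies of $(X_T,Y_T)$ and, independently, $m$ copies of $X_S$. The minimax error over a class $\PP$ is
\[
R_m(\PP)=\inf_{\hat f}\sup_{\PP}\E\|\hat f-f_T^*\|_{L^2(\mu)}.
\]
A two-stage estimator has the form $\hat g\circ f_S^*\circ\hat\T$, where $\hat\T$ depends only on the observed inputs, and $\hat g$ is nondecreasing and may depend on all the data. The estimator analyzed in \cite{CGTW} has this form. Restricting the infimum to two-stage estimators defines $R_m^{\rm ts}(\PP)$.

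\subsection{Least Squares over Finitely Many Input Maps}

Let $\Phi$ be the set of convex $1$-Lipschitz functions on $\R^d$ that vanish at $0$. Under Assumption \ref{as:model}, $\T$ is the gradient of an element of $\Phi$. We use three classical bounds on the logarithm of the $\epsilon$-covering number in the uniform norm \cite[Section 2.7]{VW}. It is at most $C\epsilon^{-d/\alpha}$ for the admissible densities, $C/\epsilon$ for the admissible maps $g$, and $C\epsilon^{-d/2}$ for $\Phi$ restricted to $B_2$.

\begin{lemma}\label{lem:ls}
For every finite set $\mathcal S$ of maps $B_1\to B_1$, there is an estimator $\hat f=\hat g\circ f_S^*\circ\hat S$, with $\hat S\in\mathcal S$ and $\hat g$ nondecreasing, such that on $\PP_\alpha$,
\[
\E\|\hat f-f_T^*\|_{L^2(\mu)}^2\le C\Big(\min_{S\in\mathcal S}\|S-\T\|_{L^2(\mu)}^2+\frac{\log|\mathcal S|}{m}+m^{-2/3}\Big).
\]
\end{lemma}
\begin{proof}
Least squares over a finite class $\mathcal F$ of functions bounded by $L$ has squared risk at most $C(\min_{f\in\mathcal F}\|f-f_T^*\|^2_{L^2(\mu)}+\log(3|\mathcal F|)/m)$; see \cite[Lemma 4]{SH}. Apply this to the functions $g\circ f_S^*\circ S$, with $S\in\mathcal S$ and $g$ in an $m^{-1/3}$-net of the admissible output maps.
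\end{proof}

\subsection{The Duality Gap}

For $\varphi\in\Phi$, define
\begin{gather*}
\varphi^c(y)=\max_{x\in B_2}\,(x\cdot y-\varphi(x)),\qquad G_\varphi(x,y)=\varphi(x)+\varphi^c(y)-x\cdot y,\\
D_{i,\tau}\varphi(x)=\tau^{-1}\big(\varphi(x+\tau e_i)+\varphi(x-\tau e_i)-2\varphi(x)\big).
\end{gather*}
For $x\in B_2$ we have $G_\varphi(x,y)\ge0$, with equality if $y=\nabla\varphi(x)$. The function $D_{i,\tau}\varphi$ is nonnegative, and its integral along any line parallel to $e_i$ is at most $2\tau$. The next lemma is known; see \cite{Mer} and \cite[Section 2]{Ford}.

\begin{lemma}\label{lem:gap}
For $\varphi\in\Phi$, $0<\tau\le1$, almost every $x\in B_1$ and all $y$,
\begin{equation}\label{eq:point}
|y_i-\partial_i\varphi(x)|\le G_\varphi(x,y)/\tau+D_{i,\tau}\varphi(x).
\end{equation}
Hence, for a probability density $\mu\le L$ on $B_1$ and any $S:B_1\to B_1$,
\[
\|S-\nabla\varphi\|_{L^1(\mu)}\le C\Big(\int G_\varphi(x,Sx)\,d\mu\Big)^{1/2}.
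\]
\end{lemma}
\begin{proof}
Testing the maximum at $x\pm\tau e_i$ gives $\pm\tau y_i\le G_\varphi(x,y)+\varphi(x\pm\tau e_i)-\varphi(x)$. Convexity gives $\mp\tau\partial_i\varphi(x)\le\varphi(x\mp\tau e_i)-\varphi(x)$. Their sum is \eqref{eq:point}. Integrating against $\mu$ bounds the $L^1$ norm by $C\tau^{-1}\int G_\varphi(x,Sx)\,d\mu+C\tau$, and we optimize over $\tau$.
\end{proof}

\subsection{A Transport Map with a Jump}

Both lower bounds perturb one reference map. Let $\sigma:\R\to\R$ be smooth and odd, with $\sigma=0$ on $[-1,1]$, $0<\sigma'\le1$ elsewhere, and $\sigma(t)=t-3/2$ for $t\ge2$. Put $\Sigma y=(\sigma(y_1),y')$. The set-valued inverse of $\Sigma$ is the subdifferential of
\[
\bar\varphi(x)=\tfrac12|x|^2+\omega(x_1),\qquad \omega'(t)=\sigma^{-1}(t)-t\quad(t\ne0).
\]
Here $\omega$ is convex, Lipschitz, and affine on $[1/2,\infty)$. The map $\bar\T=\nabla\bar\varphi$ jumps across $\{x_1=0\}$ and omits the slab $\{|y_1|\le1\}$. It nevertheless preserves smoothness of densities, since
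\begin{equation}\label{eq:push}
(\bar\T_\#\lambda)(y)=\lambda(\Sigma y)\,\sigma'(y_1).
\end{equation}
Let $\bar G(x,y)=\bar\varphi(x)+\bar\varphi^*(y)-x\cdot y$, where $\bar\varphi^*$ is the Legendre transform. It differs from $|x-y|^2/2$ by a function of $x$ plus a function of $y$. Thus every Brenier coupling minimizes $\int\bar G\,d\pi$ among couplings with the same marginals.

\begin{lemma}\label{lem:cost}
Write $z=\Sigma y$.
\begin{enumerate}
\item $\bar G(x,y)\ge|x-z|^2/2$, with equality if $x_1,z_1\ge1/2$.
\item Suppose that $|x-z|\le\delta$ holds $\pi$-almost everywhere, and that the first marginal of $\pi$ has density at most $C$ and support in $B_C$. Then $\int\bar G\,d\pi\le C'\delta^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $y_1-z_1\in\partial\omega(z_1)$ and
\[
\bar G(x,y)=\tfrac12|x-z|^2+\big[\omega(x_1)-\omega(z_1)-(y_1-z_1)(x_1-z_1)\big].
\]
This gives (1). In (2), the bracket is at most $\delta(\omega'(x_1+\delta)-\omega'(x_1-\delta))$ for almost every $x_1$. The integral of this bound over $x_1\in\R$ is $6\delta^2$.
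\end{proof}

Our examples are built in a ball $B_R$ with $R=R(d)$. Let $O$ be a rotation taking $e_1$ to the direction of $\nabla f_S^*(0)$. For a small constant $c_0<1/R$, the function
\begin{equation}\label{eq:F}
F(y)=\frac{f_S^*(c_0Oy)-f_S^*(0)}{c_0|\nabla f_S^*(0)|}\qquad\text{satisfies}\qquad|F(y)-y_1|\le\tfrac18\quad\text{on }B_R.
\end{equation}
The similarity $c_0O$ conjugates Brenier maps and changes all norms by constant factors. Taking $g$ affine, it therefore suffices to construct examples in $B_R$, with bounded norms and with $f_T^*=F\circ\T$.

\section{Sample Complexity of Two-Stage Transfer Learning}\label{sc3}

Set
\[
\eta=\frac1{4(d+\alpha)}\Big(\alpha+2+\frac{\alpha^2}{d+\alpha-1}\Big).
\]
The example resembles an electric circuit. A \emph{battery}, made of bumps of width about $h$ and height about $h^\alpha$, lowers the transport cost by about $h^{\alpha+2}$ if mass $h^{\alpha+1}$ passes through it. The favorable direction is a parity that samples cannot detect. The mass returns through a thin \emph{wire}, which crosses the jump of $\bar\T$ about $h^{-\alpha/2}$ times when $d$ is large. At each crossing, mass $h^{\alpha+1}$ is sent to the other side of the jump. The squared error is then about $h^{\alpha/2+1}$. The next proposition makes this precise.

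\begin{proposition}\label{prop:circuit}
There are a probability density $\nu$, a measure $w$, and two finite families $\mathcal M_+,\mathcal M_-$ of probability densities $\mu\ge w$, each family carrying a prior, with the following properties.
\begin{enumerate}
\item All the densities are supported in $B_R$ and have $\mathcal C^\alpha$ norm at most $C$. If $\alpha>2$, every $\mu^{1/\alpha}$ is $C$-Lipschitz. Moreover, $\nu=0$ on $\{|y_1|\le1\}$.
\item The two mixtures of $\mu^{\otimes m}$ are at total variation distance at most $1/2$.
\item Let $H_\mu=\{x:(\T_\mu x)_1>0\}$, where $\T_\mu$ is the Brenier map from $\mu$ to $\nu$. There is $\Delta_m\gtrapprox m^{-2\eta}$ such that for all $\mu\in\mathcal M_+$ and $\tilde\mu\in\mathcal M_-$,
\[
w(H_\mu\setminus H_{\tilde\mu})\ge\Delta_m\qquad\text{and}\qquad w(H_{\tilde\mu}\setminus H_\mu)\ge\Delta_m.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
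Let $K$ be an odd integer in $[2\log m,2\log m+2]$. Let $n$ be the least multiple of $K$ with $n\ge m^{1/(d+\alpha)}$. Put
\begin{gather*}
h=1/n,\qquad\rho=K^{-6},\qquad q=(\rho h)^{d+\alpha},\qquad\ell=K^{-3}h^{\frac{\alpha}{2(d+\alpha-1)}},\\
\En=qh^2n^d=\rho^{d+\alpha}h^{\alpha+2},\qquad s=\frac{qn^{d-1}}{8K}=\frac{\En}{8Kh}.
\end{gather*}
Since $d\ge2$, we have $h/\ell^2\to0$ and $Kh\le\ell$.

\smallskip\noindent\fbox{Step 1: the battery}
Let $Q=[1,2]\times[0,1]^{d-1}$, $Q_0=Q-e_2$ and $Q_1=Q+e_2$. Divide the face $Q\cap Q_0$ into $n^{d-1}$ cubes of side $h$. Each center $\zeta$ starts a \emph{line}, whose \emph{nodes} are $\zeta+ihe_2$ for $0\le i\le n$. The segment between nodes $i-1$ and $i$ is \emph{cell} $i$ of the line. Divide each line into \emph{blocks} of $K$ consecutive cells.

Each block has its own parameter $t\in\{0,\dots,K\}$, and its $k$-th cell has the weight
\[
a=a_k(t)=(-1)^k\,\frac{t-k+1/2}{4K},\qquad1\le k\le K.
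\]
Then $1/(8K)\le|a|\le1/4$. With $P_j=\sum_{k=1}^j(-1)^k\in\{-1,0\}$, we have
\begin{equation}\label{eq:parity}
\sum_{k=1}^j\sgn a_k(t)=2P_{\min(j,t)}-P_j\in[-2,1],\qquad\sum_{k=1}^K\sgn a_k(t)=(-1)^t.
\end{equation}

Fix a smooth probability density on $B_1$ that is the $\lceil\alpha\rceil$-th power of a smooth nonnegative function. A \emph{bump} is a multiple of a translate of this density, rescaled to radius $\rho h$. The target battery has, in cell $i$ of each line, a bump of mass $q(1/2+a)$ at $\zeta+(i-2/3)he_2$ and a bump of mass $q(1/2-a)$ at $\zeta+(i-1/3)he_2$. The source battery has a bump of mass $q$ at each interior node and of mass $q/2$ at each end node. Both batteries have mass $qn^d$.

\smallskip\noindent\fbox{Step 2: the wire}
Choose a self-avoiding nearest-neighbor path $p_1,\dots,p_N$ in $\ell\mathbb Z^{d-1}\cap[-1,2]^{d-1}$, with $N$ even and $N\ge c\ell^{1-d}$. We require $(3/2,p_1)\in Q_0$ and $(3/2,p_N)\in Q_1$, each at distance at least $1/5$ from the boundary of its cube. For instance, sweep the lattice points of $[1/4,3/4]^{d-1}$ layer by layer in the direction $e_2$, and prolong both ends parallel to $e_2$.

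Let $\Gamma$ consist of the segments $[-1/2,1/2]\times\{p_j\}$, with the $j$-th joined to the next by a segment in $\{x_1=(-1)^j/2\}$. Prolong the first and last segments to $x_1=3/2$. Then $\Gamma$ is a simple path from $Q_0$ to $Q_1$, which crosses $\{x_1=0\}$ at $(0,p_j)$ in the direction $(-1)^je_1$. Its nonadjacent segments are at least $\ell$ apart, and its distance from $Q$ is at least $1/5$.

Let $W$ be the closed $\ell/10$-neighborhood of $Q_0\cup\Gamma\cup Q_1$. Take a smooth $0\le\chi\le1$, supported in $W$ and equal to $1$ on the $\ell/20$-neighborhood, whose derivatives of order $k$ are $O(\ell^{-k})$. Put $w=\ell^\alpha\chi^{\lceil\alpha\rceil}$.

Add $w$ to each battery. Complete both to probability densities by adding the same multiple of the fixed density of Step 1, translated by $5e_1$. Call the results $\mu$ and $\lambda$, and put $\nu=\bar\T_\#\lambda$. Note that $\nu$ does not depend on the parameters. Let $\mathcal M_+$ consist of the densities $\mu$ with all parameters even, and $\mathcal M_-$ of those with all parameters odd.

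The bumps of a battery are well separated and have height $O((\rho h)^\alpha)$. Property (1) now follows by scaling and \eqref{eq:push}. For the claim about $\mu^{1/\alpha}$, note that $(|u|^\alpha+|v|^\alpha)^{1/\alpha}$ is Lipschitz in $(u,v)$.

\smallskip\noindent\fbox{Step 3: the parity is hidden}
Draw the parameters independently from the binomial law $\mathrm{Bin}(K,1/2)$, conditioned to be even for $\mathcal M_+$ and odd for $\mathcal M_-$. These two laws integrate all polynomials of degree less than $K$ identically, since the $K$-th finite difference of such a polynomial vanishes.

View $\mu$ as a mixture, with one component of mass $Kq$ for each block and one further component free of parameters. Reveal the component of each observation. These indicators have a law that does not depend on the parameters. Given them, an observation from a block has a density that is affine in the parameter of that block. Hence the two mixtures agree conditionally whenever each block has fewer than $K$ observations. Since $mq\le\rho^{d+\alpha}\le e^{-2}$, the opposite event has probability at most
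\[
n^d\binom mK(Kq)^K\le n^d(emq)^K\le n^de^{-K}\le2^d/m.
\]
This proves (2).

In the remaining steps, fix a sign $\varsigma$ and $\mu\in\mathcal M_\varsigma$. Through $y=\bar\T z$, we identify couplings of $(\mu,\lambda)$ with couplings of $(\mu,\nu)$, and we measure their cost by $\bar G$. Put
\[
\En_0=\frac{\En}{18}+\frac{qh^2}{6}\sum_{\text{cells}}|a|\le\En.
\]

\smallskip\noindent\fbox{Step 4: a current lowers the cost}
We claim that
\begin{equation}\label{eq:primal}
\int\bar G(x,\T_\mu x)\,d\mu\le\En_0-\frac{\En}{48K^2}+\frac{C\En}{K^3}.
\end{equation}
Let $a_0=\varsigma/(8K)$. By translating bumps, let cell $i$ send mass $q(1/2+a_0)$ to node $i-1$ and mass $q(1/2-a_0)$ to node $i$. This can be done by moving mass $q|a-a_0|$ a distance $2h/3$, and the rest a distance $h/3$. Since $|a_0|\le|a|$, the cost of the cell is
\[
qh^2\Big(\frac1{18}+\frac{|a|-a_0\sgn a}{6}\Big).
\]
By \eqref{eq:parity}, $\sum_{\text{cells}}\sgn a=\varsigma n^d/K$. These costs therefore sum to $\En_0-\En/(48K^2)$.

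Interior nodes receive the correct mass. On each line, one end node receives $q|a_0|$ too much and the other $q|a_0|$ too little. Withhold the excess, which only lowers the cost. This leaves unmatched target mass $s$ near one of the faces $Q\cap Q_0$, $Q\cap Q_1$, and unmatched source mass $s$ near the other. Let $u_0,u_1$ be the uniform laws on these faces. Each unmatched part can be coupled to the corresponding $su_i$ with displacements at most $Ch$.

We next couple $w+su_0$ with $w+su_1$. Let $Z$ be the cube of side $\ell/(10\sqrt d)$ centered at $0$. Define a random path as follows.
\begin{itemize}
\item Start with law $u_0$ and move in the direction $-e_2$ by an independent uniform distance in $[0,1]$. The position is now uniform in $Q_0$.
\item Move in a straight line to the image of this position under the homothety of positive ratio from $Q_0$ onto $(3/2,p_1)+Z$.
\item Follow the corresponding translate of $\Gamma$ to $(3/2,p_N)+Z$.
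\item Perform the analogues of the first two moves in reverse inside $Q_1$, ending with law $u_1$.
\end{itemize}
The path stays in $\{w=\ell^\alpha\}$. Its expected length per unit volume is at most $1$ for the first move, $C\int_0^1(1-\tau+c\ell\tau)^{-d}d\tau\le C\ell^{1-d}$ for the second, and $C\ell/|Z|\le C\ell^{1-d}$ for the third. Multiplying its expected tangent measure by $s$ gives a vector field $\mathbf j$ with
\[
\operatorname{div}\mathbf j=s(u_0-u_1),\qquad|\mathbf j|\le\delta w,\qquad\delta=Cs\ell^{1-d-\alpha}.
\]
Thus the measures $w+s((1-\tau)u_0+\tau u_1)$, $0\le\tau\le1$, solve the continuity equation with a velocity bounded by $\delta$. Such a solution is a superposition of integral curves of its velocity \cite[Theorem 8.2.1]{AGS}. The endpoints of these curves couple $w+su_0$ and $w+su_1$ with displacements at most $\delta$. This coupling can be used in either direction. Our parameters give
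\[
\delta^2=C\,\frac{\En^2}{K^2h^2}\,K^{6(d+\alpha-1)}h^{-\alpha}=\frac{C\En}{K^8}\le h^2.
\]

Compose these couplings. The part that starts and ends in $w$ costs at most $C\delta^2$, by Lemma \ref{lem:cost}(2). The rest has mass at most $2s$ and moves at most $Ch$ within $\{x_1\ge1/2\}$, so it costs at most $Csh^2\le C\En/K^3$. The mass near $5e_1$ stays in place at no cost. This proves \eqref{eq:primal}.

\smallskip\noindent\fbox{Step 5: the optimal map carries the current}
Fix $j\le N$, and let $V_j$ be the open ball of radius $\ell/2$ about $(0,p_j)$. Signed passages through the $j$-th crossing are counted by
\[
\Theta(x,z)=(-1)^j\,\one_{V_j}(x)\big(\one_{\{z_1>0\}}-\one_{\{x_1>0\}}\big).
\]
Call a block \emph{active}, together with its cells and target bumps, if it is more than $\ell$ from both ends of its line. Each line has the same number $J\le n/K$ of active blocks. The fraction of inactive cells is at most $4\ell\le4K^{-3}$. Let $\mathcal A$ be the union of the supports of the active target bumps.

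We define a dual function $U$. On the source bump at node $i$ of a line, $U$ is the sum of $\sgn a$ over the active cells $1,\dots,i$ of that line. On a target bump, $U$ takes the value of the nearest node. Removing $V_j\cap\{x_1=0\}$ cuts $W$ into two pieces. Put $U=0$ on the piece containing $Q_0$, and $U=\varsigma J$ on the piece containing $Q_1$. Put $U=0$ on $5e_1+B_1$. By \eqref{eq:parity}, these definitions agree where they overlap. Also $|U|\le n$, consecutive nodes have values differing by at most $1$, and nodes with the same index on different lines have values differing by at most $3$.

For $x$ and $z$ in the supports of $\mu$ and $\lambda$, with $x_1z_1\ne0$, we claim that
\begin{equation}\label{eq:dual}
(1+C\rho)\frac{|x-z|^2}{2}\ge\frac{h^2}{18}\one_{\mathcal A}(x)+\frac{h^2}{6}\big(U(z)-U(x)-\varsigma J\,\Theta(x,z)\big).
\end{equation}
If $|x-z|\ge\ell/10$, this holds because the right side is $O(h)$ and $h/\ell^2\to0$. Otherwise there are four cases.
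\begin{itemize}
\item Both points lie in bumps of their batteries. Then $\Theta=0$. Let $k\ge0$ be the distance between the index of the node of $z$ and that of the node nearest to $x$. The centers of the bumps differ by at least $|k-1/3|h$ in the direction $e_2$, and $\frac12(k-\frac13)^2\ge\frac1{18}+\frac k6$. On a common line, $U(z)-U(x)\le k$. On different lines, $U(z)-U(x)\le k+3$, and half the squared distance gains at least $h^2/2$. So \eqref{eq:dual} holds for the centers without the factor $1+C\rho$. That factor accounts for the radii, as the centers are at least $h/3$ apart.
\item One point lies in a battery bump and the other in $W$. Then both are within $\ell/5$ of the same cube $Q_0$ or $Q_1$, and the right side is zero.
\item Both points lie in $W$. By the separation of the segments of $\Gamma$, they lie in different pieces only if both are in $V_j$, on opposite sides of $\{x_1=0\}$. Hence $U(z)-U(x)=\varsigma J\Theta(x,z)$, and the right side is zero.
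\item Both points lie in $5e_1+B_1$, and the right side is zero.
\end{itemize}

Integrate \eqref{eq:dual} against $\pi=(\mathrm{id},\Sigma\circ\T_\mu)_\#\mu$, which couples $\mu$ and $\lambda$. Only the batteries contribute to $\int U\,d(\lambda-\mu)$. Assign to each cell a mass $q/2$ from each of its two nodes. If $U_i$ denotes the value at node $i$, then cell $i$ contributes $qa(U_i-U_{i-1})$. This is $q|a|$ for an active cell and $0$ otherwise. The optimal cost is at most $\En$ by \eqref{eq:primal}, so Lemma \ref{lem:cost}(1) gives
\[
\int\bar G(x,\T_\mu x)\,d\mu\ge\En_0-\frac{h^2J}{6}\,\varsigma\int\Theta\,d\pi-\frac{C\En}{K^3}.
\]
Comparing with \eqref{eq:primal}, and using $J\le1/(Kh)$, we get $\varsigma\int\Theta\,d\pi\ge\En/(16Kh)=s/2$. Since $\mu=w$ on $V_j$, this says that
\begin{equation}\label{eq:current}
\varsigma(-1)^j\big[w(V_j\cap H_\mu)-w(V_j\cap\{x_1>0\})\big]\ge s/2.
\end{equation}

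\smallskip\noindent\fbox{Step 6: summing over the crossings}
Adding \eqref{eq:current} for $\mu\in\mathcal M_+$ and $\tilde\mu\in\mathcal M_-$ gives
\[
(-1)^j\big[w(V_j\cap H_\mu)-w(V_j\cap H_{\tilde\mu})\big]\ge s,\qquad1\le j\le N.
\]
The balls $V_j$ are disjoint. Summing separately over even and odd $j$ proves (3), with
\[
\Delta_m=\frac{Ns}{2}\ge c\ell^{1-d}s\gtrapprox h^{\alpha+1-\frac{\alpha(d-1)}{2(d+\alpha-1)}}\ge c\,m^{-2\eta}.\qedhere
\]
\end{proof}

We can now state the first main result.

\begin{theorem}\label{thm:A}
For all $d\ge2$ and $\alpha>0$,
\[
R_m^{\rm ts}(\PP_\alpha)\ge R_m^{\rm ts}(\PP_\alpha^\circ)\gtrapprox m^{-\eta}.
\]
This remains true if $\hat\T$ may depend on $\nu$ and $\hat g$ may depend on the whole task. For $d\ge4$,
\[
R_m^{\rm ts}(\PP_\alpha)\lessapprox m^{-\frac{\alpha+2}{4(d+2\alpha)}}.
\]
Both bounds also hold for the minimax error of estimating $\T$ in $L^2(\mu)$ from the inputs alone.
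\end{theorem}

\begin{proof}
\fbox{Lower bound}
Use the tasks of Proposition \ref{prop:circuit}, which share one $\nu$. By \eqref{eq:F}, $f_T^*\ge7/8$ on $H_\mu$ and $f_T^*\le-7/8$ off $H_\mu$, almost everywhere. For $\phi=F\circ\hat\T$, define
\[
\Lambda(\phi,\mu)=\inf_{t\in\mathbb Q}w\big(\{\phi>t\}\,\triangle\,H_\mu\big).
\]
If $\hat g$ is nondecreasing, then $\{\hat g\circ\phi>0\}$ is a monotone limit of sets $\{\phi>t\}$ with $t$ rational. Therefore
\begin{equation}\label{eq:loss}
\|\hat g\circ\phi-f_T^*\|_{L^2(\mu)}^2\ge(7/8)^2\Lambda(\phi,\mu).
\end{equation}
Any two sets of the form $\{\phi>t\}$ are nested. If $A\subset\tilde A$, then $H_\mu\setminus H_{\tilde\mu}\subset(H_\mu\setminus A)\cup(\tilde A\setminus H_{\tilde\mu})$, and symmetrically if $\tilde A\subset A$. Hence (3) gives $\Lambda(\phi,\mu)+\Lambda(\phi,\tilde\mu)\ge\Delta_m$ for all $\mu\in\mathcal M_+$ and $\tilde\mu\in\mathcal M_-$.

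Consider the test that answers $+$ exactly when $\Lambda(\phi,\mu)<\Delta_m/2$ for some $\mu\in\mathcal M_+$. It uses no labels. By (2), it errs with probability at least $1/4$ under the equal mixture of the two priors. Whenever it errs, the true $\mu$ has $\Lambda(\phi,\mu)\ge\Delta_m/2$. By \eqref{eq:loss}, the average error is at least $c\sqrt{\Delta_m}\gtrapprox m^{-\eta}$. The bound for estimating $\T$ follows because $F$ is Lipschitz on $B_R$, onto which any $\hat\T$ can be projected.

\smallskip\noindent\fbox{Upper bound}
We minimize an estimate of the semi-dual functional $I(\varphi)=\int\varphi\,d\mu+\int\varphi^c\,d\nu$, as in \cite{HR}. We use that convex test functions have two weak derivatives, as in work on transport costs \cite{MNW}.

Let $\chi$ be a smooth cutoff, equal to $1$ on $B_1$ and supported in $B_2$. Let $\Psi=\{\varphi,\varphi^c:\varphi\in\Phi\}$. For $\psi\in\Psi$, convexity shows that the Hessian of $\chi\psi$ is a measure of total variation at most $C$. Thus $\chi\psi$ is bounded in the Besov space $B^2_{1,\infty}$. Take a sufficiently regular, compactly supported orthonormal wavelet basis $(e_{jk})$, with the scaling functions included in level $j=0$. The wavelet characterization of Besov spaces \cite[Section 4.3]{GN} gives
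\[
\sum_k|\langle\chi\psi,e_{jk}\rangle|\le C2^{j(d/2-2)},\qquad\max_k|\langle\mu,e_{jk}\rangle|\le C2^{-j(\alpha+d/2)}.
\]
Let $\hat\mu$ keep the empirical coefficients, computed from the first half of the sample, up to a level $j_0$ with $2^{j_0}\asymp m^{1/(d+2\alpha)}$. By Bernstein's inequality, their largest error has expectation $\lessapprox m^{-1/2}$. For $d\ge4$ it follows that
\[
\E\sup_{\psi\in\Psi}\Big|\int\chi\psi\,(\hat\mu-\mu)\Big|\lessapprox m^{-1/2}\sum_{j\le j_0}2^{j(d/2-2)}+2^{-j_0(\alpha+2)}\lessapprox m^{-\frac{\alpha+2}{d+2\alpha}}.
\]
Define $\hat\nu$ in the same way. Let $\hat\varphi\in\Phi$ minimize $\int\chi\varphi\,\hat\mu+\int\chi\varphi^c\,\hat\nu$ to within $1/m$. Then
\[
\E\int G_{\hat\varphi}(x,\T x)\,d\mu=\E\,I(\hat\varphi)-\min_\Phi I\lessapprox m^{-\frac{\alpha+2}{d+2\alpha}}.
\]
Since $|\nabla\hat\varphi-\T|\le2$, Lemma \ref{lem:gap} yields $\E\|\nabla\hat\varphi-\T\|^2_{L^2(\mu)}\lessapprox m^{-(\alpha+2)/(2(d+2\alpha))}$. Finally, apply Lemma \ref{lem:ls} to the second half of the sample with $\mathcal S=\{\nabla\hat\varphi\}$. The term $m^{-2/3}$ is of smaller order.
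\end{proof}

The lower bound cannot be avoided by letting the constants depend on the task.

\begin{corollary}\label{cor:fixed}
For every sequence of two-stage estimators $\hat f_m$, there is one task in $\PP_\alpha^\circ$ such that $\E\|\hat f_m-f_T^*\|_{L^2(\mu)}\gtrapprox m^{-\eta}$ for infinitely many $m$.
\end{corollary}
\begin{proof}
For $k\ge k_0$, let $D_k$ be the ball with center $o_k=2^{-k}e_1$ and radius $r_k=2^{-k}/20$. Place in $D_k$ a copy of the example for $m_k=2^{2^k}$, rotated by $O$ and rescaled. Give it mass $v_k$ proportional to $2^{-k(d+\alpha+1)}$, with $\sum_kv_k=1$, and take $g(t)=t-f_S^*(0)$. The H\"older norms of the copies are summable, and the resulting tasks lie in $\PP_\alpha^\circ$. For large $k_0$, the analogue of \eqref{eq:F} holds on each $D_k$.

Let $\varphi_k$ be a convex potential for the $k$-th pair, with gradient in $D_k$ and $\varphi_k(o_k)=|o_k|^2/2$. Then
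\[
\big|\varphi_k(x)-\tfrac12|x|^2+\tfrac12|x-o_k|^2\big|\le r_k|x-o_k|.
\]
For $x\in D_k$ and $l\ne k$ we have $|x-o_l|\ge9\max(r_k,r_l)$, so $\varphi_l(x)<\varphi_k(x)$. Thus $\nabla\sup_l\varphi_l$ is the Brenier map of the whole task, and it acts on each copy separately.

Draw the copies independently, each from the equal mixture of its two priors. Given the other copies, $m_k$ target inputs can be simulated from $m_k$ inputs of copy $k$. By the testing argument above, the squared loss at sample size $m_k$ is at least $cr_k^2v_k\Delta_{m_k}$ with probability at least $1/4$. This quantity is $m_k^{-2\eta}$ or more, up to a power of $\log m_k$. By the reverse Fatou lemma, there is a task for which the conditional probabilities of these events have upper limit at least $1/4$.
\end{proof}

{\bf Remark on Theorem \ref{thm:A}.}
The two exponents have ratio $1+O(\alpha/d)$, and both are asymptotic to $(\alpha+2)/(4d)$. In every dimension $d\ge2$,
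\[
\eta<\frac{\alpha+1}{2(d+\alpha)}<\frac{\alpha+1}{2\alpha+d}.
\]
So for no $\alpha>0$ does \eqref{eq:claimed} follow from the hypotheses stated in \cite{CGTW}. This does not conflict with \cite{MBNW}, whose positivity and regularity conditions exclude our example.

\section{Sample Complexity When Labels Guide the Input Map}\label{sc4}

The direction of the current in Section \ref{sc3} is a single bit, which labels can reveal. To use labels in general, we show that approximate knowledge of the two densities and of local averages of the potential determines the map much more accurately than the densities alone.

The first step of the next proof is a form of Aleksandrov's comparison argument, as used in \cite{McC}. A related estimate for finitely supported measures, with a constant depending on the number of atoms, is in \cite{BK}.

\begin{lemma}\label{lem:level}
Let $\mu\le L$ be a Lipschitz probability density that vanishes outside $B_1$. Let $\varphi_0,\varphi_1\in\Phi$ and $u=\varphi_1-\varphi_0$. Suppose that $(\nabla\varphi_0)_\#\mu$ and $(\nabla\varphi_1)_\#\mu$ are at total variation distance at most $\delta\in(0,1/2]$. Then for $0<\epsilon\le1$,
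\[
\int|\nabla u|\,d\mu\le C\log\frac1\delta\,\Big(\frac\delta\epsilon+\epsilon\int|\nabla(u\mu)|\,dx\Big).
\]
\end{lemma}
\begin{proof}
Put $v=\varphi_0^c-\varphi_1^c$ and $G(x)=G_{\varphi_1}(x,\nabla\varphi_0(x))$. Almost everywhere on $B_1$,
\[
v\circ\nabla\varphi_0=u-G\le u\le v\circ\nabla\varphi_1.
\]
For each $t$, the sets $\{v\circ\nabla\varphi_0>t\}\subset\{v\circ\nabla\varphi_1>t\}$ have $\mu$-measures differing by at most $\delta$. Hence $\mu\{u-G\le t<u\}\le\delta$. Integrating over $t\in[-2r,r]$ gives
\begin{equation}\label{eq:band}
\int_{\{|u|\le r\}}\min(G,r)\,d\mu\le3r\delta,\qquad r>0.
\end{equation}
Let $r_k=2^k\delta$, stopping at the first $r_k\ge2$, and let $\tau_k=\epsilon r_k/4\le1$. Partition $B_1$ into $A_0=\{|u|\le\delta\}$ and $A_k=\{r_k/2<|u|\le r_k\}$ for $k\ge1$. By \eqref{eq:point}, and since $|\partial_iu|\le2\le r_k/\tau_k$,
\[
|\partial_iu|\le\min(G,r_k)/\tau_k+D_{i,\tau_k}\varphi_1.
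\]
By \eqref{eq:band}, the first term has $\mu$-integral at most $12\delta/\epsilon$ over $A_k$. The second has $\mu$-integral at most $C\delta$ over $A_0$. For $k\ge1$ we have $2\tau_k\le\epsilon|u|$ on $A_k$. So on each line $\mathcal L$ parallel to $e_i$ that meets $A_k$,
\[
\int_{\mathcal L\cap A_k}\mu\,D_{i,\tau_k}\varphi_1\le2\tau_k\sup_{\mathcal L\cap A_k}\mu\le\epsilon\sup_{\mathcal L}|u\mu|\le\epsilon\int_{\mathcal L}|\partial_i(u\mu)|.
\]
Integrate over the lines, and sum over $i$ and the $O(\log(1/\delta))$ values of $k$.
\end{proof}

\begin{theorem}\label{thm:B}
Let $d\ge2$, $\alpha>0$ and $\gamma=\max(\alpha,2)$. Then
\[
c\,m^{-\frac{\gamma}{2(d+\gamma-1)}}\le R_m(\PP_\alpha^\circ)\lessapprox m^{-\frac{\gamma}{2(d+\gamma)}}+m^{-1/3}.
\]
The upper bound is attained without using the source sample.
\end{theorem}

\begin{proof}
\fbox{Upper bound}
Let $h=m^{-1/(d+\gamma)}$. By Lemma \ref{lem:ls}, it suffices to find a set $\mathcal S$ with $\log|\mathcal S|\lessapprox h^{-d}$ such that every task in $\PP_\alpha^\circ$ has $\min_{S\in\mathcal S}\|S-\T\|^2_{L^2(\mu)}\lessapprox h^\gamma$.

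For $\alpha\le2$, take the gradients of an $h^2$-net of $\Phi$ on $B_2$. Suppose that $u=\varphi_1-\varphi_0$ satisfies $|u|\le h^2$ on $B_2$. With the cutoff $\chi$ from the proof of Theorem \ref{thm:A}, integration by parts (after mollification) gives
\[
\int\chi|\nabla u|^2\le h^2\Big(\int\chi\,(\Delta\varphi_0+\Delta\varphi_1)+\int|\nabla\chi||\nabla u|\Big)\le Ch^2,
\]
as required.

For $\alpha>2$, sort the tasks by two kinds of information. The first is a pair of nearest points to $\mu$ and $\nu$ in a uniform $h^\alpha$-net of the admissible densities. The second is the list of averages of a chosen potential $\varphi\in\Phi$ over the grid cubes of side $h$ that meet $B_1$, rounded to multiples of $h^{\alpha+1}$. There are at most $\exp(Ch^{-d}\log(1/h))$ classes. Let $\mathcal S$ contain $\nabla\varphi$ for one task from each class.

Consider a task $(\mu,\nu,\varphi_0)$ with representative $(\mu_1,\nu_1,\varphi_1)$. Put $u=\varphi_1-\varphi_0$ and $A=\int|\nabla u|\,d\mu$. Pushforward contracts total variation, so $(\nabla\varphi_1)_\#\mu$ is within $Ch^\alpha$ of $\nu_1$, and hence of $\nu$. Thus Lemma \ref{lem:level} applies with $\delta=Ch^\alpha$.

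Since $\mu^{1/\alpha}$ is Lipschitz, $\mu+h^\alpha$ varies by at most a constant factor on each grid cube, and
\[
|\nabla\mu|\le C\mu^{1-1/\alpha}\le C(\mu+h^\alpha)/h.
\]
The averages of $u$ over these cubes are at most $h^{\alpha+1}$ in absolute value. The $L^1$ Poincar\'e inequality on each cube therefore gives
\[
\int|u||\nabla\mu|\le C\int_{B_2}(|\nabla u|+h^\alpha)(\mu+h^\alpha)\le C(A+\delta).
\]
Lemma \ref{lem:level} now yields $A\le C\log(1/\delta)\,(\delta/\epsilon+\epsilon A)$. Taking $\epsilon=c/\log(1/\delta)$, we obtain $A\le C\delta\log^2(1/\delta)$. Finally, $\|\nabla u\|^2_{L^2(\mu)}\le2A$.

\smallskip\noindent\fbox{Lower bound}
We put a faint cluster of source mass in the slab omitted by $\bar\T$. Its preimage is a thin layer of unknown shape.

Let $b$ be a smooth probability density supported in $[-1,1]$, equal to a positive constant on $[-1/2,1/2]$, with $b^{1/\gamma}$ Lipschitz. Put $\mu(x)=\prod_ib(x_i)=b(x_1)\mu'(x')$. Let $\beta$ be a smooth probability density supported in $[-1/4,1/4]$. Set
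\[
n=\lceil m^{1/(d+\gamma-1)}\rceil,\qquad h=1/n,\qquad M=n^{d-1},\qquad\varepsilon=c_1h^\gamma,
\]
where $c_1\in(0,1)$ will be small. The constants below do not depend on $c_1$.

Divide $[-1/2,1/2]^{d-1}$ into $M$ cubes of side $h$, with centers $\zeta_j$. Fix a nonzero smooth function $0\le\chi_0\le1$ supported in the ball of radius $1/4$ in $\R^{d-1}$. For $\theta\in\{0,1\}^M$, define
\begin{gather*}
a_\theta(y')=\varepsilon\sum_j\theta_j\,\chi_0\big((y'-\zeta_j)/h\big),\\
\nu_\theta(y)=\mu'(y')\Big[\big(b-a_\theta(y')\beta\big)(\sigma(y_1))\,\sigma'(y_1)+a_\theta(y')\beta(y_1)\Big].
\end{gather*}
These are probability densities with bounded $\mathcal C^\gamma$ norm. Let $\T_\theta$ be the Brenier map from $\mu$ to $\nu_\theta$, and let $f_\theta=F\circ\T_\theta$.

Given $y'$, the law of $\sigma(y_1)$ under $\nu_\theta$ is $b-a_\theta\beta$ plus an atom of mass $a_\theta$ at $0$. Its distribution function differs from that of $b$ by at most $\varepsilon$, and only on $[-1/4,1/4]$. Couple $\mu$ and $\nu_\theta$ by setting $x'=y'$ and matching $x_1$ with $y_1$ monotonically. Then $|x-\Sigma y|\le C\varepsilon$. By optimality and Lemma \ref{lem:cost}(2),
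\begin{equation}\label{eq:small}
\int\bar G(x,\T_\theta x)\,d\mu\le C\varepsilon^2.
\end{equation}

We first bound the information in the data. The proof of Lemma \ref{lem:gap} applies to $\bar\varphi$ and $\bar G$, since $\bar\varphi$ is Lipschitz on bounded sets. It gives $\|\T_\theta-\bar\T\|_{L^1(\mu)}\le C\varepsilon$. Hence $\|f_\theta-f_{\mathbf 1}\|_{L^2(\mu)}^2\le C\varepsilon$, where $\mathbf 1=(1,\dots,1)$. Moreover, $\int(\nu_\theta-\nu_{\mathbf 1})^2/\nu_{\mathbf 1}\le C\varepsilon$. Indeed, the slab $\{|y_1|\le1\}$ contributes at most $\varepsilon$, because $0\le\nu_\theta\le\nu_{\mathbf 1}$ there, and its complement contributes $O(\varepsilon^2)$. So the Kullback--Leibler divergence of the law of all the data under $\theta$ from its law under $\mathbf 1$ is at most $Cm\varepsilon\le Cc_1M$.

We next separate the regression functions. Let $S_\theta=\{x:|(\T_\theta x)_1|\le1/4\}$. Off $S_\theta$ we have $|(\T_\theta x)_1|\ge1$. By \eqref{eq:F}, $|f_\theta-f_{\tilde\theta}|\ge1/2$ on $S_\theta\setminus S_{\tilde\theta}$. By \eqref{eq:small}, Lemma \ref{lem:cost}(1) and $\gamma\ge2$, the set $N_\theta=\{x:|x'-(\T_\theta x)'|\ge h/4\}$ satisfies
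\[
\mu(N_\theta)\le C\varepsilon^2/h^2\le Cc_1\varepsilon.
\]
Suppose that $\theta$ and $\tilde\theta$ differ in at least $M/8$ places. Exchanging them if necessary, at least $M/16$ indices $j$ have $\theta_j=1$ and $\tilde\theta_j=0$. The points $x\in S_\theta$ for which $(\T_\theta x)'$ lies in one of the corresponding cubes have $\mu$-measure at least $c\varepsilon$. If such a point is not in $N_\theta$, then $x'$ lies in the interior of the same cube. If it is also not in $N_{\tilde\theta}$, then it cannot belong to $S_{\tilde\theta}$. Thus $\mu(S_\theta\setminus S_{\tilde\theta})\ge(c-Cc_1)\varepsilon$. For small $c_1$, we get $\|f_\theta-f_{\tilde\theta}\|_{L^2(\mu)}\ge c\sqrt\varepsilon$.

By the Varshamov--Gilbert bound, there are at least $2^{M/8}$ vectors at mutual Hamming distance at least $M/8$. For small $c_1$, Fano's inequality \cite[Chapter 2]{Tsy} gives $R_m(\PP_\alpha^\circ)\ge c\sqrt\varepsilon$, which is the stated bound.
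\end{proof}

{\bf Remark on Theorem \ref{thm:B}.}
On the common class $\PP_\alpha^\circ$, the two theorems give the errors
\[
\left\{\begin{array}{ll}
m^{-(1+o(1))\frac{\alpha+2}{4d}}&\text{for two-stage estimators},\\[4pt]
m^{-(1+o(1))\frac{\max(\alpha,2)}{2d}}&\text{for arbitrary estimators},
\end{array}\right.
\]
up to logarithms, where $o(1)$ refers to $d\to\infty$. For every $\alpha\ne2$ and all large $d$, fitting the input map without labels is therefore polynomially suboptimal. This is so even though the input map is completely determined by the two input distributions. For example, when $\alpha=10$ and $d=100$, the exponent in \eqref{eq:claimed} is about $0.092$. The two-stage exponent lies in $[0.025,0.030]$, and the unrestricted exponent lies in $[0.045,0.046]$.

Three questions are left open. Our exponents match to leading order in $d$, but not for each fixed $d$. For $\alpha>2$ without the flatness condition, we only place the leading coefficient for arbitrary estimators between $(\alpha+2)/4$ and $\alpha/2$. Finally, the lower bound of Theorem \ref{thm:B}, unlike that of Theorem \ref{thm:A}, does not cover a known source distribution.

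\begin{thebibliography}{99}

\bibitem{Courty} N. Courty, R. Flamary, D. Tuia, and A. Rakotomamonjy, ``Optimal transport for domain adaptation,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol. 39, 2017.

\bibitem{CaiWei} T. T. Cai and H. Wei, ``Transfer learning for nonparametric classification: Minimax rate and adaptive classifier,'' \emph{Ann. Statist.}, vol. 49, 2021.

\bibitem{RCS} H. W. J. Reeve, T. I. Cannings, and R. J. Samworth, ``Adaptive transfer learning,'' \emph{Ann. Statist.}, vol. 49, 2021.

\bibitem{HK} S. Hanneke and S. Kpotufe, ``A no-free-lunch theorem for multitask learning,'' \emph{Ann. Statist.}, vol. 50, 2022.

\bibitem{CGTW} H. Cao, X. Guo, W. Tang, and G. Wang, ``Sample complexity of transfer learning: An optimal transport approach,'' arXiv:2605.20545, 2026.

\bibitem{MBNW} T. Manole, S. Balakrishnan, J. Niles-Weed, and L. Wasserman, ``Plugin estimation of smooth optimal transport maps,'' \emph{Ann. Statist.}, vol. 52, 2024.

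\bibitem{HR} J.-C. H\"utter and P. Rigollet, ``Minimax estimation of smooth optimal transport maps,'' \emph{Ann. Statist.}, vol. 49, 2021.

\bibitem{BM} S. Balakrishnan and T. Manole, ``Stability bounds for smooth optimal transport maps and their statistical implications,'' arXiv:2502.12326, 2025.

\bibitem{PDN} A.-A. Pooladian, V. Divol, and J. Niles-Weed, ``Minimax estimation of discontinuous optimal transport maps: The semi-discrete case,'' in \emph{ICML}, 2023.

\bibitem{DM} A. Delalande and Q. M\'erigot, ``Quantitative stability of optimal transport maps under variations of the target measure,'' \emph{Duke Math. J.}, vol. 172, 2023.

\bibitem{CPP} E. Cazelles, E. Pauwels, and L. Portales, ``Statistical estimation of Monge transport maps via Brenier potentials,'' arXiv:2604.22366, 2026.

\bibitem{Mer} Q. M\'erigot, preprint on the sharp stability of Brenier maps, as described in \cite[Section 1.2]{Ford} (reference 33 there).

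\bibitem{Ford} W. Ford, ``Quantitative stability, coercivity and uniqueness of optimal transport plans,'' arXiv:2609.35574, 2026.

\bibitem{NWB} J. Niles-Weed and Q. Berthet, ``Minimax estimation of smooth densities in Wasserstein distance,'' \emph{Ann. Statist.}, vol. 50, 2022.

\bibitem{Let} C. Letrouit, ``Unstable optimal transport maps,'' \emph{C. R. Math.}, vol. 364, pp. 333--344, 2026.

\bibitem{Bal} S. Balakrishnan, ``The fundamental limits of valid transport map estimation,'' arXiv:2606.30574, 2026.

\bibitem{LNS} O. Lepski, A. Nemirovski, and V. Spokoiny, ``On estimation of the $L_r$ norm of a regression function,'' \emph{Probab. Theory Related Fields}, vol. 113, 1999.

\bibitem{NWR} J. Niles-Weed and P. Rigollet, ``Estimation of Wasserstein distances in the spiked transport model,'' \emph{Bernoulli}, vol. 28, 2022.

\bibitem{KT} A. P. Korostelev and A. B. Tsybakov, \emph{Minimax Theory of Image Reconstruction}. Springer, 1993.

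\bibitem{Vil} C. Villani, \emph{Topics in Optimal Transportation}. American Mathematical Society, 2003.

\bibitem{RSH} K. Ray and J. Schmidt-Hieber, ``A regularity class for the roots of nonnegative functions,'' \emph{Ann. Mat. Pura Appl.}, vol. 196, 2017.

\bibitem{VW} A. W. van der Vaart and J. A. Wellner, \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{SH} J. Schmidt-Hieber, ``Nonparametric regression using deep neural networks with ReLU activation function,'' \emph{Ann. Statist.}, vol. 48, 2020.

\bibitem{AGS} L. Ambrosio, N. Gigli, and G. Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed. Birkh\"auser, 2008.

\bibitem{MNW} T. Manole and J. Niles-Weed, ``Sharp convergence rates for empirical optimal transport with smooth costs,'' \emph{Ann. Appl. Probab.}, vol. 34, 2024.

\bibitem{GN} E. Gin\'e and R. Nickl, \emph{Mathematical Foundations of Infinite-Dimensional Statistical Models}. Cambridge University Press, 2016.

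\bibitem{McC} R. J. McCann, ``Existence and uniqueness of monotone measure-preserving maps,'' \emph{Duke Math. J.}, vol. 80, 1995.

\bibitem{BK} M. Bansil and J. Kitagawa, ``Quantitative stability in the geometry of semi-discrete optimal transport,'' \emph{Int. Math. Res. Not.}, 2022.

\bibitem{Tsy} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}

\end{document}
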